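\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bX}{\mathbb{X}}
\newcommand{\bY}{\mathbb{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\divD}{\mathsf{D}}
\newcommand{\divR}{\mathsf{R}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\pt}[1]{\langle #1\rangle}

\title{Optimal Privacy Amplification by Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balle, Barthe, Gaboardi and Geumlek showed that post-processing by a uniformly mixing Markov operator amplifies $(\varepsilon,\delta)$-differential privacy. We determine the exact worst-case amplification under each of their four mixing conditions, for approximate, R\'enyi and zero-concentrated differential privacy. The R\'enyi results cover every pair of input and output orders. Our main finding is that ultra-mixing raises the order while lowering the privacy loss. If the operator mixes as well as randomized response with bias $\theta$, then randomized response is the hardest mechanism to amplify from order $\alpha$ to order $\alpha'$ whenever $\theta^2(2\alpha'-1)\le 2\alpha-1$. This range is sharp, and beyond it the optimal guarantee is given by a one-dimensional maximization. We deduce the exact amplification of $\rho$-zCDP, whose parameter drops to at most $\theta^2\rho$. The proofs use a flow of clipped likelihood ratios and a two-point inequality of hypercontractive type.
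\end{abstract}

\section{Introduction}

The output of a differentially private (DP) mechanism often passes through further random steps before anyone sees it. Those steps can make neighboring datasets harder to distinguish, and a privacy analysis should take credit for this. Balle, Barthe, Gaboardi and Geumlek \cite[Theorem 1]{BBGG} did so for an $(\varepsilon,\delta)$-DP mechanism $M$ followed by a Markov operator $K$ satisfying one of four uniform mixing conditions. Two of their four bounds are not optimal. Their theorem also does not address R\'enyi DP (RDP) \cite{Mironov} or zero-concentrated DP (zCDP) \cite{BS}, in which composed mechanisms are commonly analyzed. We ask for the best guarantee for $K\circ M$ in each of these settings.

For $(\varepsilon,\delta)$-DP much is already understood. Naor and Vexler \cite{NV} found the optimal bound when both $M$ and $K$ satisfy pure DP. Sharp contraction inequalities for hockey-stick divergences appear in \cite{ADC,ZA,ZADC,NGH}.

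For R\'enyi divergences the closest results concern \emph{linear} contraction coefficients. Asoodeh and Zhang \cite{AZ} computed the worst-case coefficient of a locally private operator for the KL and $\chi^2$ divergences, and Grosse et al.\ \cite{GSOS} used contraction estimates to bound RDP amplification. Vandenbroucque, Esposito and Gastpar \cite[Theorem 14]{VEG} proved that randomized response has the largest R\'enyi coefficient among purely locally private channels. Yadav \cite{Yadav} studied the coefficient for the sum of the two directed R\'enyi divergences. These coefficients can be computed on binary inputs \cite{OP,VEG,Yadav}, but they do not determine the optimal amplification. An RDP guarantee bounds each direction of the divergence separately, the optimal bound is nonlinear, and the output order need not equal the input order.

We give two groups of results. Section~\ref{sec:mixing} describes the mixing of an arbitrary operator by a distribution on $[0,1]$ and gives the optimal DP and RDP guarantees in terms of this distribution. The DP part contains the four statements of \cite[Theorem 1]{BBGG} and strictly improves the last two. It follows quickly from known inequalities. The RDP part is our main contribution.

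Section~\ref{sec:ultra} turns to ultra-mixing operators. It shows that the range of orders in Section~\ref{sec:mixing} is sharp, finds the optimal guarantee at all remaining orders, and derives the exact amplification of zCDP. Proofs are in the appendix.

\section{Background}

We write $[a]_+=\max\{a,0\}$, and $\pt{\theta}$ for the point mass at $\theta$.

\paragraph{Markov Operators.}
A Markov operator $K$ between measurable spaces $\bX$ and $\bY$ assigns measurably a distribution $K(x)$ on $\bY$ to each $x\in\bX$. It sends a distribution $\mu$ to $\mu K=\int K(x)\,\mu(dx)$.

\paragraph{Divergences.}
For $t\ge1$ the hockey-stick divergence is $\divD_t(\mu\|\nu)=\sup_E(\mu(E)-t\nu(E))$. It is convex and non-increasing in $t$, and $\divD_1$ is total variation. The R\'enyi divergence of order $\alpha>1$ is $\divR_\alpha(\mu\|\nu)=\frac1{\alpha-1}\log\int(\frac{d\mu}{d\nu})^\alpha d\nu$, and is infinite unless $\mu\ll\nu$. As usual $\divR_1$ is the KL divergence and $\divR_\infty=\lim_{\alpha\to\infty}\divR_\alpha$. We abbreviate $\divR_\alpha(\Ber(p)\|\Ber(q))$ to $\divR_\alpha(p\|q)$.

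\paragraph{Differential Privacy.}
A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\divD_{e^\varepsilon}(M(D)\|M(D'))\le\delta$ for all datasets $D,D'$ differing in one record. It is $(\alpha,\epsilon)$-RDP if $\divR_\alpha(M(D)\|M(D'))\le\epsilon$ for all such datasets, and $\rho$-zCDP if it is $(\alpha,\alpha\rho)$-RDP for all $\alpha\in[1,\infty)$. The neighboring relation is symmetric, so each definition bounds both directions of the divergence. Any pair of distributions defines a mechanism, by letting a binary attribute of the first record choose between them.

\paragraph{Randomized Response.}
The operator $\RR_\theta$ on $\{0,1\}$, with bias $\theta\in[0,1]$, keeps its input with probability $\frac{1+\theta}2$ and flips it otherwise. It maps $\Ber(p)$ to $\Ber(p_\theta)$, where $p_\theta=\frac12+\theta(p-\frac12)$. The hockey-stick and R\'enyi divergences between $\RR_s(1)$ and $\RR_s(0)$ are
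\[
e_s(t)=\Big[s-\frac{1-s}{2}(t-1)\Big]_+ ,\qquad
r_\alpha(s)=\frac1{\alpha-1}\log\frac{\cosh((\alpha-\frac12)w)}{\cosh(w/2)},\qquad r_1(s)=sw,
\]
where $w=\log\frac{1+s}{1-s}$. Each $r_\alpha$ is an increasing bijection from $[0,1)$ to $[0,\infty)$.

\section{Amplification From Uniform Mixing}\label{sec:mixing}

Put $\gamma_K(t)=\sup_{x,x'}\divD_t(K(x)\|K(x'))$, and let $\gamma\in[0,1)$. In the terminology of \cite{BBGG}, $K$ is \emph{$\gamma$-Dobrushin} if $\gamma_K(1)\le\gamma$, and \emph{$(\gamma,\varepsilon_0)$-Dobrushin} if $\gamma_K(e^{\varepsilon_0})\le\gamma$. It is \emph{$\gamma$-Doeblin} if some distribution $\omega$ satisfies $K(x)\ge(1-\gamma)\omega$ for all $x$, and \emph{$\gamma$-ultra-mixing} if $K(x)\ge(1-\gamma)K(x')$ for all $x,x'$. We treat these conditions together, using the standard decomposition of symmetric binary channels into randomized responses \cite{RU}.

\begin{definition}
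Let $\xi$ be a distribution on $[0,1]$. An operator $K$ is \emph{$\xi$-mixing} if $\gamma_K(t)\le\int e_\theta(t)\,\xi(d\theta)$ for all $t\ge1$. The \emph{canonical operator} $K_\xi$ takes a bit $b$, draws $\theta\sim\xi$, and returns $\theta$ together with a sample from $\RR_\theta(b)$.
\end{definition}

Every operator satisfies this definition with equality for some $\xi$. Each of the four conditions implies $\xi$-mixing with $\xi$ as in Table~\ref{tab:xi}, and the corresponding $K_\xi$ satisfies that condition (Lemma~\ref{lem:xi}). The next theorem is therefore optimal under each of them.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c}
Mixing Condition & Distribution $\xi$\\\hline
$\gamma$-Dobrushin or $\gamma$-Doeblin & $\gamma\pt1+(1-\gamma)\pt0$\\
$(\gamma,\varepsilon_0)$-Dobrushin & $\gamma\pt1+(1-\gamma)\pt{\tanh(\varepsilon_0/2)}$\\
$\gamma$-ultra-mixing & $\pt{\gamma/(2-\gamma)}$
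\end{tabular}
\caption{Mixing conditions as distributions of a bias}\label{tab:xi}
\end{table}

\begin{theorem}\label{thm:main}
Let $K$ be $\xi$-mixing, and let $\bar\theta$ be the largest point in the support of $\xi$.
\begin{enumerate}
\item[(1)] Let $M$ be $(\varepsilon,\delta)$-DP and put $s=\delta+(1-\delta)\tanh(\varepsilon/2)$. For every $\varepsilon'\ge0$, the mechanism $K\circ M$ is $(\varepsilon',\delta')$-DP with
\[
\delta'=\int\Big[\theta\max\{e_s(e^{\varepsilon'}),\delta\}-\frac{1-\theta}2(e^{\varepsilon'}-1)\Big]_+\xi(d\theta).
\]
For $\varepsilon'\le\varepsilon$ this equals $\int e_{\theta s}(e^{\varepsilon'})\,\xi(d\theta)$.
\item[(2)] Let $\alpha,\alpha'\in[1,\infty)$ satisfy
\begin{equation}\label{eq:range}
\bar\theta^{\,2}(2\alpha'-1)\le2\alpha-1 .
\end{equation}
Let $M$ be $(\alpha,\epsilon)$-RDP and define $s$ by $r_\alpha(s)=\epsilon$. Then $K\circ M$ is $(\alpha',\epsilon')$-RDP with
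\[
\epsilon'=\frac1{\alpha'-1}\log\int e^{(\alpha'-1)\,r_{\alpha'}(\theta s)}\,\xi(d\theta),
\]
read as $\int r_1(\theta s)\,\xi(d\theta)$ when $\alpha'=1$.
\end{enumerate}
Both bounds are attained with $K=K_\xi$, for all values of the parameters. In (2) the mechanism $M=\RR_s$ attains the bound at all these orders simultaneously.
\end{theorem}

We first compare part (1) with \cite[Theorem 1]{BBGG}. Taking $\varepsilon'=\varepsilon$ recovers the two Dobrushin bounds. The other two bounds are stated at $\varepsilon'=\log(1+\gamma(e^\varepsilon-1))$. At this value, $\delta'$ improves as follows:
\begin{align*}
\text{Doeblin:}&&
\gamma\Big(\delta+(1-\delta)\frac{e^\varepsilon-e^{\varepsilon'}}{e^\varepsilon}\Big)
&\ \longrightarrow\ \gamma\Big(\delta+(1-\delta)\frac{e^\varepsilon-e^{\varepsilon'}}{e^\varepsilon+1}\Big),\\
\text{ultra-mixing:}&&
\gamma\delta e^{\varepsilon'-\varepsilon}
&\ \longrightarrow\ \frac{\gamma}{2-\gamma}\Big[\delta-(1-\gamma)(e^\varepsilon+\delta)\tanh\frac\varepsilon2\Big]_+ .
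\end{align*}
For a $(1,10^{-5})$-DP mechanism and a $\frac12$-ultra-mixing operator, the earlier theorem gives about $(0.62,\,3.4\cdot10^{-6})$-DP, while part (1) gives $(0.311,0)$-DP. Part (1) needs no new technique. It combines the argument for \cite[Theorem 1(2)]{BBGG} with the privacy region of \cite{KOV}, and for the rows of Table~\ref{tab:xi} its upper bound can also be read off from \cite{NGH}.

Part (2) does not follow in the same way. No single $(\alpha,\epsilon)$-RDP mechanism maximizes all hockey-stick divergences, so bounding each of them separately loses information. Our proof follows the whole likelihood ratio as the bias decreases from $1$ to $\theta$. Its R\'enyi moment decays at a rate determined by its current value and the two extreme values of the ratio. The bound on the reverse divergence forces the upper extreme to be at least as large as for randomized response. A two-point inequality turns this into a comparison of decay rates, with enough room to increase the order along the way.

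\begin{example}[Order Two]
Let $K$ be $\gamma$-ultra-mixing, put $\theta=\gamma/(2-\gamma)$, and let $M$ be $(2,\epsilon)$-RDP. The optimal guarantee of order two is
\[
e^{\epsilon'}-1=\frac{\theta^2(e^\epsilon-1)}{1+\frac14(1-\theta^2)(e^\epsilon-1)} .
\]
The sharp $\chi^2$ coefficient of \cite{AZ} gives only the numerator. For $\gamma=\frac12$ and $\epsilon=1$ we get $\epsilon'<0.130$. No bound that uses a single direction of the input divergence, as the coefficients of \cite{VEG} do, can go below $0.164$. Indeed, $\divR_2(1\|e^{-1})=1$, and this pair still has divergence above $0.164$ after $\RR_{1/3}$. Here \eqref{eq:range} allows all $\alpha'\le14$, and $K\circ M$ is also $(14,0.330)$-RDP.
\end{example}

\begin{example}[Gaussian Noise on a Bounded Set]
Let $K(x)=\cN(\psi(x),\sigma^2I)$, where the range of $\psi$ is compact with diameter $\Delta$. Then $\gamma_K(t)=\divD_t(N_+\|N_-)$, where $N_\pm=\cN(\pm\Delta/2,\sigma^2)$. For $Y\sim N_\pm$, the law of $|Y|$ does not depend on the sign of the mean. Given $|Y|$, the sign of $Y$ is a randomized response with bias $\tanh(\Delta|Y|/(2\sigma^2))$. Let $\xi$ be the law of this bias. Then $K$ is $\xi$-mixing, and on two farthest inputs it is equivalent to $K_\xi$. For $\alpha'\le\alpha$, the optimal guarantee for this particular operator is therefore
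\[
\epsilon'=\divR_{\alpha'}\Big(\tfrac{1+s}2N_++\tfrac{1-s}2N_-\,\Big\|\,\tfrac{1-s}2N_++\tfrac{1+s}2N_-\Big),\qquad r_\alpha(s)=\epsilon .
\]
\end{example}

Under the Dobrushin and Doeblin conditions with $\gamma>0$ we have $\bar\theta=1$, so \eqref{eq:range} reads $\alpha'\le\alpha$. Nothing more is possible. The operator that keeps its input with probability $\gamma$ and otherwise erases it satisfies these three conditions, and it lowers $\divR_{\alpha'}$ by at most $\log(1/\gamma)/(\alpha'-1)$. When $\alpha'>\alpha$ and $\epsilon>0$, the divergence $\divR_{\alpha'}$ is unbounded over $(\alpha,\epsilon)$-RDP mechanisms (let $q\to0$ in the set $\cA$ below), so no finite guarantee exists. Applying the same operator to a Gaussian mechanism and letting $\alpha'\to\infty$ shows that zCDP is not amplified either. It remains to study ultra-mixing.

\section{Amplification From Ultra-Mixing}\label{sec:ultra}

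In this section $K$ is $\gamma$-ultra-mixing with $0<\gamma<1$, and $\theta=\gamma/(2-\gamma)$. Equivalently, $K$ is $\varepsilon_0$-locally private with $\theta=\tanh(\varepsilon_0/2)$. For $\epsilon>0$ consider the curve
\[
\cA=\{(p,q): 0<q<p,\ p+q\le1,\ \divR_\alpha(p\|q)=\epsilon\}.
\]
Its endpoint with $p+q=1$ is randomized response.

\begin{theorem}\label{thm:orders}
Let $\alpha\in[1,\infty)$, $\alpha'\in[\alpha,\infty]$ and $\epsilon=r_\alpha(s)>0$. If $M$ is $(\alpha,\epsilon)$-RDP, then $K\circ M$ is $(\alpha',\epsilon')$-RDP with
\[
\epsilon'=\sup_{(p,q)\in\cA}\divR_{\alpha'}(p_\theta\|q_\theta),
\]
and no smaller value is valid for all such $M$ when $K=\RR_\theta$. If $\theta^2(2\alpha'-1)\le2\alpha-1$, then $\epsilon'=r_{\alpha'}(\theta s)$. For every larger finite $\alpha'$, we have $\epsilon'>r_{\alpha'}(\theta s)$ for all sufficiently small $\epsilon$.
\end{theorem}

Together with Section~\ref{sec:mixing}, this settles every pair of orders under all four conditions. The threshold resembles the condition $\theta^2(\alpha'-1)\le\alpha-1$ in Bonami's hypercontractive inequality \cite{Bonami}, and we borrow from Gross \cite{Gross} the idea of differentiating along a semigroup with a moving exponent. In that setting the reference measure is fixed and stationary. Here both distributions are arbitrary and both move.

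Raising the order is what allows us to treat zCDP. At a fixed order the amplification factor can be close to $\theta$, because $r_\alpha(s)\approx2s$ when $1/\alpha\ll s\ll1$. Bounding each output order through a lower input order gives the factor $\theta^2$.

\begin{theorem}\label{thm:zcdp}
Let $M$ be $\rho$-zCDP and define $s\in[0,1)$ by $\rho=s\log\frac{1+s}{1-s}$. Then $K\circ M$ is $\rho'$-zCDP with
\[
\rho'=\theta s\log\frac{1+\theta s}{1-\theta s}\le\theta^2\rho .
\]
The value $\rho'$ is attained by $M=\RR_s$ and $K=\RR_\theta$.
\end{theorem}

\subsection{Amplification by Iteration}

These bounds remain exact along a Markov chain.

\begin{corollary}\label{cor:iter}
Let $K_i$ be $\gamma_i$-ultra-mixing, with $0<\gamma_i<1$, for $i=1,\dots,n$. Then Theorem~\ref{thm:main} with $\xi=\pt\theta$, and Theorems~\ref{thm:orders} and~\ref{thm:zcdp}, hold for $K_1\cdots K_n$ with $\theta=\prod_i\frac{\gamma_i}{2-\gamma_i}$. The resulting guarantees are optimal over all such chains.
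\end{corollary}

Thus $n$ steps of a $\gamma$-ultra-mixing chain divide the zCDP parameter by at least $(\frac{2-\gamma}\gamma)^{2n}$. They multiply the largest value of $2\alpha'-1$ allowed in \eqref{eq:range} by the same factor.

\section{Conclusion}

We have found the optimal amplification of DP, RDP and zCDP under the four uniform mixing conditions of \cite{BBGG}. For a general $\xi$, our R\'enyi formula covers only the range \eqref{eq:range}. Beyond it the extremal pair in Theorem~\ref{thm:orders} may depend on $\theta$, and we do not know whether a binary mechanism is still the worst case. The exact zCDP guarantee for general $\xi$ is also open.

\appendix

\section{Proofs for Section~\ref{sec:mixing} (Amplification From Uniform Mixing)}

\subsection{Hockey-Stick Divergences}

Suppose an event $E$ attains $v=\divD_1(\mu\|\nu)$. Then $\nu(E)+\mu(E^c)=1-v$. Testing $E$ in one direction and $E^c$ in the other gives
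\begin{equation}\label{eq:tv}
\max\{\divD_t(\mu\|\nu),\divD_t(\nu\|\mu)\}\ge e_v(t).
\end{equation}
If both divergences are at most $\delta$ at $t=e^\varepsilon$, it follows that $v\le s=\delta+(1-\delta)\tanh(\varepsilon/2)$. Convexity on $[1,e^\varepsilon]$ and monotonicity afterwards give the known bound \cite{KOV}
\begin{equation}\label{eq:profile}
\divD_t(\mu\|\nu)\le\max\{e_s(t),\delta\}=\delta+(1-\delta)\,e_{\tanh(\varepsilon/2)}(t),\qquad t\ge1 .
\end{equation}

\begin{lemma}\label{lem:xi}
Every $K$ satisfies $\gamma_K=\int e_\theta\,\xi(d\theta)$ for some distribution $\xi$. Each condition in Table~\ref{tab:xi} implies $\xi$-mixing for the listed $\xi$, and is satisfied by $K_\xi$.
\end{lemma}
\begin{proof}
The function $\gamma_K$ is convex and non-increasing. Put $v=\gamma_K(1)$. By \eqref{eq:tv} we have $\gamma_K\ge e_v$, so $\gamma_K$ is continuous at $1$, with right derivative at least $-(1-v)/2$. Hence
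\[
\gamma_K(t)=\gamma_K(\infty)+\int_{(1,\infty)}[z-t]_+\,m(dz)
\]
for a measure $m$ of mass at most $(1-v)/2$. Now $[z-t]_+=(z+1)e_{(z-1)/(z+1)}(t)$ and $e_1=1$. The total weight is $\gamma_K(\infty)+\int(z+1)\,dm=v+2\int dm\le1$. We place the remaining weight at $0$, where $e_0=0$.

The table follows from \eqref{eq:profile} applied to $K(x)$ and $K(x')$. Here we use that $\gamma$-Doeblin implies $\gamma$-Dobrushin, and that $\gamma$-ultra-mixing means $\gamma_K(\frac1{1-\gamma})=0$. In the first row $K_\xi$ is an erasure operator, which is $\gamma$-Doeblin. The other rows follow from $\gamma_{K_\xi}=\int e_\theta\,\xi(d\theta)$.
\end{proof}

The next lemma restates the inequality behind \cite[Theorem 1(2)]{BBGG}. For a point mass $\xi$, see also \cite{ZA,ZADC}.

\begin{lemma}\label{lem:hs}
If $K$ is $\xi$-mixing and $t\ge1$, then
\[
\divD_t(\mu K\|\nu K)\le\int\Big[\theta\,\divD_t(\mu\|\nu)-\frac{1-\theta}2(t-1)\Big]_+\xi(d\theta).
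\]
Equality holds when $K=K_\xi$ and $\mu,\nu$ are Bernoulli.
\end{lemma}
\begin{proof}
Put $d=\divD_t(\mu\|\nu)$. Fix an event $E$, and let $a$ and $b$ be the infimum and supremum of $K(x)(E)$ over $x$. Then $\mu K(E)-t\,\nu K(E)\le(b-a)d-a(t-1)$. This is nonpositive if $d=0$. Otherwise it equals $d(b-t'a)\le d\,\gamma_K(t')$, where $t'=1+(t-1)/d$, and $d\,e_\theta(t')$ is the stated integrand.

For equality, relabel the bit so that $\mu=\Ber(p)$ and $\nu=\Ber(q)$ with $p\ge q$. Then $d=[p-tq]_+$, the left side is $\int[p_\theta-tq_\theta]_+\,\xi(d\theta)$, and $p_\theta-tq_\theta=\theta(p-tq)-\frac{1-\theta}2(t-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Combine \eqref{eq:profile} with Lemma~\ref{lem:hs}. The mechanisms $\RR_s$ and $(\Ber(\delta),\Ber(0))$ are both $(\varepsilon,\delta)$-DP, and for each $t$ one of them attains \eqref{eq:profile}.
\end{proof}

\subsection{Clipped Likelihood Ratios}

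A \emph{ratio} is a random variable $Z>0$ with $\Ex Z=1$. Equivalently, it is distributed as $d\mu/d\nu$ under $\nu$, for some mutually absolutely continuous $\mu,\nu$. Neighboring output laws of an RDP mechanism are of this kind, and remain so after post-processing. Let $Z^*$ be the ratio of the reversed pair. Define
\[
U_Z(t)=\Ex[Z-t]_+\quad(t\ge1),\qquad U_Z(t)=\Ex[t-Z]_+\quad(0<t\le1),
\]
where positive parts are taken inside the expectation. Then $U_Z(t)=\divD_t(\mu\|\nu)$ for $t\ge1$, and $U_{Z^*}(t)=tU_Z(1/t)$ for all $t>0$.

For real $a$, define $\phi_a$ by $\phi_a(1)=\phi_a'(1)=0$ and $\phi_a''(t)=t^{a-2}$. Taylor's formula gives the usual representation (cf.\ \cite{SV})
\[
H_a(Z):=\Ex\,\phi_a(Z)=\int_0^\infty U_Z(t)\,t^{a-2}\,dt,\qquad H_a(Z^*)=H_{1-a}(Z).
\]
We also write this quantity as $H_a(\mu\|\nu)$. We have $\divR_1=H_1$, and $e^{(a-1)\divR_a}=1+a(a-1)H_a$ for $a>1$.

For $0<y<1<x$, write $H_a(x,y)$ for the value of $H_a$ at the ratio taking only the values $x$ and $y$. By convexity, $H_a(Z)\le H_a(x,y)$ whenever $y\le Z\le x$. We also put
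\[
h_a(s)=H_a\Big(\frac{1+s}{1-s},\frac{1-s}{1+s}\Big)=h_{1-a}(s),\qquad
G_a(x,y)=\int_y^x|t-1|\,t^{a-2}\,dt ,
\]
with $h_a(0)=0$. Thus $h_a(s)$ is the value of $H_a$ for $\RR_s$. A Bernoulli pair with $0<q<p<1$ has $x=p/q$ and $y=(1-p)/(1-q)$. For such a pair $xy\ge1$ is equivalent to $p+q\le1$, a condition preserved by $\RR_\theta$.

The integrand in Lemma~\ref{lem:hs} can be realized by clipping $Z$. Clipped likelihood ratios are familiar from robust and private testing \cite{Huber,CKMSU}.

\begin{lemma}\label{lem:clip}
Let $Z$ be a non-constant ratio, $c>0$ and $\theta=1/(1+2c)$. Let $y_c<1<x_c$ be the two solutions of $U_Z(t)=c|t-1|$. There is a ratio $Z_c$, with smallest value $y_c$ and largest value $x_c$, such that
\[
U_{Z_c}(t)=\theta\,[U_Z(t)-c|t-1|]_+ .
\]
With $Z_0=Z$, the following hold.
\begin{enumerate}
\item[(a)] $(Z^*)_c$ and $(Z_c)^*$ have the same law. If $Z$ comes from the Bernoulli pair $(p,q)$, then $Z_c$ comes from $(p_\theta,q_\theta)=(\theta(p+c),\theta(q+c))$.
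\item[(b)] If $H_a(Z)<\infty$, then $J_Z(c)=(1+2c)H_a(Z_c)$ is continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, with $J_Z'(c)=-G_a(x_c,y_c)$.
\item[(c)] If $Z$ comes from $(\mu,\nu)$ and $K$ is $\xi$-mixing, then
$H_a(\mu K\|\nu K)\le\int_{(0,1]}H_a(Z_{(1-\theta)/(2\theta)})\,\xi(d\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $U_Z$ is continuous, non-decreasing on $(0,1]$ and non-increasing on $[1,\infty)$, with $U_Z(0+)=0<U_Z(1)$. So $x_c$ and $y_c$ exist, are unique, and depend continuously on $c$.

Let $Z_c$ equal $Z$ clipped to $[y_c,x_c]$ with probability $\theta$, and equal each of $x_c,y_c$ with probability $c\theta$. Its mean is $\theta(1-c(x_c-1)+c(1-y_c)+cx_c+cy_c)=1$. For $1\le t\le x_c$,
\[
U_{Z_c}(t)=\theta\big(U_Z(t)-U_Z(x_c)+c(x_c-t)\big)=\theta\big(U_Z(t)-c(t-1)\big).
\]
The computation on $[y_c,1]$ is the same, and $U_{Z_c}$ vanishes outside $[y_c,x_c]$.

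Since $U$ determines the law, (a) follows by substitution. For (b), differentiate $J_Z(c)=\int[U_Z(t)-c|t-1|]_+t^{a-2}dt$ under the integral, and use monotone convergence at $c=0$. For (c), apply Lemma~\ref{lem:hs} in both directions and integrate against $t^{a-2}$, noting that $c\theta=(1-\theta)/2$.
\end{proof}

\subsection{Comparison Between Orders}

The following sign-change arguments are of the type used for Chebyshev systems \cite{KS}.

\begin{lemma}\label{lem:cheb}
Let $Z$ be a ratio.
\begin{enumerate}
\item[(a)] Let $a<b$ be real and $0<y<1<x$. If $Z\le x$ and $H_a(Z)\le H_a(x,y)$, then $H_b(Z)\le H_b(x,y)$. The conclusion is strict if $Z<x$ almost surely.
\item[(b)] Let $1\le b\le a$ and $0<s<1$. If $H_a(Z)$ and $H_{1-a}(Z)$ are at most $h_a(s)$, then $H_b(Z)\le h_b(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $F(t)=\int_y^t(t-u)(\lambda u^{a-2}-u^{b-2})\,du$, with $\lambda>0$ chosen so that $F(x)=0$. Then $F(y)=F'(y)=0$, and $F''$ changes sign once, from positive to negative, at a point of $(y,x)$. Hence $F>0$ on $(0,x)\setminus\{y\}$. The function $F$ differs from $\lambda\phi_a-\phi_b$ by an affine function and vanishes at $x$ and $y$. Therefore
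\[
0\le\Ex F(Z)=\lambda\big(H_a(Z)-H_a(x,y)\big)-\big(H_b(Z)-H_b(x,y)\big).
\]
If $Z<x$ then $\Ex F(Z)>0$, because a variable with mean one is not identically $y$.

(b) Assume $b<a$, and let $x=1/y=(1+s)/(1-s)$. Choose a nonzero function
\[
f(t)=\lambda_1t^{a-2}-\lambda_0t^{b-2}+\lambda_2t^{-a-1}
\]
orthogonal to $1$ and $t$ on $[y,x]$. It changes sign at least twice in $(y,x)$. By Descartes' rule of signs for real exponents, it has exactly two positive zeros and its coefficients alternate. So we may take $\lambda_0=1$ and $\lambda_1,\lambda_2>0$.

The function $F(t)=\int_y^t(t-u)f(u)\,du$ has double zeros at $y$ and $x$. It is convex on the two outer intervals cut out by the zeros of $f$, which contain $y$ and $x$, and concave on the middle one. Hence $F\ge0$. It differs from $\lambda_1\phi_a+\lambda_2\phi_{1-a}-\phi_b$ by an affine function, and we take expectations as in (a).
\end{proof}

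\subsection{A Two-Point Inequality}

\begin{lemma}\label{lem:two}
Let $a\ge1$. On $\{0<y<1<x\}$, the function $H_a(x,y)$ is strictly increasing in $x$ and strictly decreasing in $y$. Let $(x_0,y_0)$ and $(x,y)$ be points of this region with $x_0y_0\ge1$ and $x\ge x_0$.
\begin{enumerate}
\item[(a)] If $H_a(x,y)\ge H_a(x_0,y_0)$, then $G_a(x,y)\ge G_a(x_0,y_0)$.
\item[(b)] If $H_a(x,y)=H_a(x_0,y_0)$, then $G_a-(4a-2)\partial_aH_a$ is at least as large at $(x,y)$ as at $(x_0,y_0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the two-valued ratio, $U(t)$ equals $\frac{(x-1)(t-y)}{x-y}$ on $[y,1]$ and $\frac{(1-y)(x-t)}{x-y}$ on $[1,x]$. Differentiating gives
\[
\partial_xH_a=\frac{(1-y)P}{(x-y)^2},\qquad \partial_yH_a=-\frac{(x-1)Q}{(x-y)^2},
\]
where $P=\int_y^x(t-y)t^{a-2}dt$ and $Q=\int_y^x(x-t)t^{a-2}dt$. This proves the monotonicity.

Since $H_a(x,1-)=0$, the level curve through $(x_0,y_0)$ continues to all $x\ge x_0$ as the graph of an increasing function. In particular it stays in $\{xy\ge1\}$. The vector field $V=(\partial_xH_a)^{-1}\partial_x-(\partial_yH_a)^{-1}\partial_y$ is tangent to it and points towards larger $x$. We claim that on $\{xy\ge1\}$, with $\beta=a-\frac12$,
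\begin{equation}\label{eq:V}
VG_a\ge0\qquad\text{and}\qquad VG_a\ge4\beta\,V\partial_aH_a .
\end{equation}
The second inequality gives (b). For (a), follow the level curve to the point $(x,\tilde y)$. Then $y\le\tilde y$, so $G_a(x,y)\ge G_a(x,\tilde y)\ge G_a(x_0,y_0)$.

To prove \eqref{eq:V}, we compute
\[
VG_a=(x-y)^2\Big(\frac{x-1}{1-y}\,\frac{x^{a-2}}P-\frac{1-y}{x-1}\,\frac{y^{a-2}}Q\Big),\qquad
V\partial_aH_a=\partial_a\log P-\partial_a\log Q .
\]
Write $x=me^\sigma$ and $y=me^{-\sigma}$. Since $m\ge1$, we have $\frac{x-1}{1-y}\ge e^\sigma$. Put
\[
k(v)=2\sinh(\sigma-v/2),\qquad I(b)=\int_0^{2\sigma}e^{bv}k(v)\,dv .
\]
The substitutions $t=xe^{-v}$ and $t=ye^v$ give $P=m^ae^{(a-1)\sigma}I(-\beta)$ and $Q=m^ae^{-(a-1)\sigma}I(\beta)$. Therefore
\[
VG_a\ge4\sinh^2\sigma\Big(\frac1{I(-\beta)}-\frac1{I(\beta)}\Big)\ge0,\qquad
V\partial_aH_a=2\sigma-\frac{I'(\beta)}{I(\beta)}-\frac{I'(-\beta)}{I(-\beta)} .
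\]
After multiplying by $I(\beta)I(-\beta)/4$, it remains to show that
\begin{equation}\label{eq:key}
\sinh^2\sigma\,\big(I(\beta)-I(-\beta)\big)\ge\beta\iint_{[0,2\sigma]^2}(2\sigma-v-v')\,e^{\beta(v-v')}k(v)k(v')\,dv\,dv' .
\end{equation}

Let $C(\ell)=\cosh(2\beta(\sigma-\ell))$. Substituting $v=2(\sigma-\ell)$ and integrating by parts turns the left side of \eqref{eq:key} into
\[
16\beta\sinh^2\sigma\int_0^\sigma C(\ell)\int_0^\ell\sinh z\,dz\,d\ell .
\]
On the right side, symmetrize to the region $v>v'$. Substitute $v=2\sigma-\ell-z$ and $v'=\ell-z$, where $|z|<\ell<\sigma$. The Jacobian is $2$, and $k(v)k(v')=2\cosh(\sigma+z)-2\cosh(\sigma-\ell)$. The terms odd in $z$ cancel, leaving
\[
32\beta\sinh\sigma\int_0^\sigma C(\ell)\int_0^\ell z\sinh z\,dz\,d\ell .
\]
Thus \eqref{eq:key} is equivalent to $\int_0^\sigma C(\ell)T(\ell)\,d\ell\ge0$, where
\[
T(\ell)=\int_0^\ell(\sinh\sigma-2z)\sinh z\,dz .
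\]
The function $T$ starts at zero, increases, and then possibly decreases. So there is $\ell_0\in(0,\sigma]$ with $T\ge0$ on $[0,\ell_0]$ and $T\le0$ on $(\ell_0,\sigma]$. As $C$ is decreasing, $\int CT\ge C(\ell_0)\int T$. Finally,
\[
\int_0^\sigma T=\sinh^2\sigma-3\sigma\sinh\sigma+4(\cosh\sigma-1)
=\sum_{n\ge1}\big(2^{2n-1}-6n+4\big)\frac{\sigma^{2n}}{(2n)!}\ge0,
\]
since the coefficients vanish for $n=1,2$ and are positive afterwards.
\end{proof}

\subsection{R\'enyi Divergences}

Fix $\alpha\in[1,\infty)$ and $\epsilon=r_\alpha(s)>0$, and let $\cA$ be the curve defined in Section~\ref{sec:ultra}. The next lemma reduces the problem to that curve.

\begin{lemma}\label{lem:binary}
Let $Z$ be a non-constant ratio with $H_\alpha(Z),H_\alpha(Z^*)\le h_\alpha(s)$, and let $c>0$. There is $(p,q)\in\cA$ whose ratio $B$ satisfies $H_b(Z_c)\le H_b(B_c)$ for all $b\ge\alpha$.
\end{lemma}
\begin{proof}
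By Lemma~\ref{lem:cheb}(a), it suffices to find $B$ with
\begin{equation}\label{eq:goal}
x_c\le\max B_c\qquad\text{and}\qquad J_Z(c)\le J_B(c),
\end{equation}
where $J$ is taken at order $\alpha$. For every $B$ coming from $\cA$ and every $u>0$,
\begin{equation}\label{eq:slope}
J_Z(u)\ge J_B(u)\ \text{ and }\ x_u\ge\max B_u\quad\Longrightarrow\quad J_Z'(u)\le J_B'(u).
\end{equation}
Indeed, in this case $H_\alpha(x_u,y_u)\ge H_\alpha(Z_u)\ge H_\alpha(B_u)$, so Lemmas~\ref{lem:two}(a) and~\ref{lem:clip}(b) apply. The same implication holds for $Z^*$.

\emph{Step 1: comparison with randomized response.}
Let $S$ be the ratio of $\RR_s$, and put $\Phi=\max\{J_Z,J_{Z^*}\}-J_S$. Then $\Phi(0)\le0$. Suppose $\Phi(u)>0$ and $J_Z(u)\ge J_{Z^*}(u)$. Define $s'$ by $H_\alpha(Z_u)=h_\alpha(s')$. Then $s'>s/(1+2u)$ and $H_{1-\alpha}(Z_u)\le h_{1-\alpha}(s')$.

If $x_u<\frac{1+s'}{1-s'}$, the strict form of Lemma~\ref{lem:cheb}(a), with orders $1-\alpha<\alpha$, would give $H_\alpha(Z_u)<h_\alpha(s')$. Hence $x_u\ge\frac{1+s'}{1-s'}>\max S_u$, and \eqref{eq:slope} gives $J_Z'(u)\le J_S'(u)$. The same argument applies to $Z^*$ whenever it attains the maximum.

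So the continuous function $\Phi$ has nonpositive right derivative wherever it is positive. It follows that $\Phi\le0$ everywhere. If $x_c\le\max S_c$, then $B=S$ satisfies \eqref{eq:goal}.

\emph{Step 2: choice of $B$ when $x_c>\max S_c$.}
Let $Z$ come from $(\mu,\nu)$, and put $p_0=\mu(Z>x_c)$ and $q_0=\nu(Z>x_c)$. Since $p_0-x_cq_0=U_Z(x_c)=c(x_c-1)>0$, we have $0<q_0<p_0<1$, and $(p_0,q_0)$ lies on the line
\[
L:\quad p+c=x_c(q+c).
\]
By data processing, the Bernoulli pairs $(p_0,q_0)$ and $(1-q_0,1-p_0)$ both have $H_\alpha\le h_\alpha(s)$. Their midpoint is randomized response with bias $p_0-q_0$, so joint convexity gives $p_0-q_0\le s$.

We have $\max S_c<x_c<(1+c)/c$. Hence $L$ meets $p+q=1$ at a point $(p_1,q_1)$ with $s<p_1-q_1<1$, and there $H_\alpha>h_\alpha(s)$. Along $L$ the difference $p-q=(x_c-1)(q+c)$ increases with $q$, so $q_0<q_1$. By continuity, $L$ contains a point $(p,q)\in\cA$ with $q_0\le q<q_1$. Its ratio $B$ satisfies $\max B_c=x_c$.

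\emph{Step 3: comparison with $B$.}
Let $0<u\le c$. From $u(x_u-1)=U_Z(x_u)\ge p_0-x_uq_0$ we get
\[
x_u\ge\frac{p_0+u}{q_0+u}=x_c+\frac{(x_c-1)(c-u)}{q_0+u}\ge x_c+\frac{(x_c-1)(c-u)}{q+u}=\frac{p+u}{q+u}=\max B_u .
\]
By \eqref{eq:slope}, the function $J_Z-J_B$ has nonpositive derivative wherever it is positive on $(0,c]$. It is nonpositive at $0$, hence also at $c$. This proves \eqref{eq:goal}.
\end{proof}

We now raise the order for pairs on the curve.

\begin{lemma}\label{lem:hyper}
Let $(p,q)\in\cA$, $0<\theta\le1$ and $2b-1=(2\alpha-1)/\theta^2$. Then $\divR_b(p_\theta\|q_\theta)\le r_b(\theta s)$.
\end{lemma}
\begin{proof}
For $\tau\ge0$, let $x(\tau),y(\tau)$ be the two values of the ratio of $(p_{e^{-\tau}},q_{e^{-\tau}})$. Define $a(\tau)$ by $2a-1=e^{2\tau}(2\alpha-1)$, so that $\dot a=2a-1$. Lemma~\ref{lem:clip}(b), with $1+2c=e^\tau$, gives
\[
\frac d{d\tau}H_a(x,y)=-H_a(x,y)-\tfrac12G_a(x,y)+(2a-1)\,\partial_aH_a(x,y).
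\]
Define $z(\tau)\in(0,1)$ by $h_a(z)=H_a(x,y)$, and put $x_0=1/y_0=\frac{1+z}{1-z}$. The same lemma, applied to randomized response at a fixed order, gives
\[
z\,h_a'(z)=h_a(z)+\tfrac12G_a(x_0,y_0)>0 .
\]
So $z$ is differentiable. Writing $\Psi=G_a-(4a-2)\partial_aH_a$ and differentiating the definition of $z$, we obtain
\[
h_a'(z)\,(\dot z+z)=-\tfrac12\big(\Psi(x,y)-\Psi(x_0,y_0)\big).
\]
The two points lie on the same level curve of $H_a$, and $xy\ge1=x_0y_0$. Since level curves are increasing, $x\ge x_0$. Lemma~\ref{lem:two}(b) now gives $\dot z\le-z$. As $z(0)=s$, we conclude that $z(\tau)\le e^{-\tau}s$. Take $\tau=\log(1/\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Let $\mu,\nu$ be the output laws of $M$ on neighboring datasets, with ratio $Z$. We may assume $\mu\ne\nu$. Fix $0<\theta\le\bar\theta$, put $c=(1-\theta)/(2\theta)$, and define $b$ by $2b-1=(2\alpha-1)/\theta^2$.

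If $\theta<1$, Lemmas~\ref{lem:binary} and~\ref{lem:hyper}, applied to $Z$ and to $Z^*$, show that $H_b(Z_c)$ and $H_{1-b}(Z_c)$ are at most $h_b(\theta s)$. If $\theta=1$, this is the hypothesis on $M$. By \eqref{eq:range} we have $\alpha'\le b$, so Lemma~\ref{lem:cheb}(b) gives $H_{\alpha'}(Z_c)\le h_{\alpha'}(\theta s)$. Lemma~\ref{lem:clip}(c) then yields
\[
H_{\alpha'}(\mu K\|\nu K)\le\int h_{\alpha'}(\theta s)\,\xi(d\theta),
\]
which is the stated bound. For $M=\RR_s$ and $K=K_\xi$, the output consists of $\theta\sim\xi$ and a randomized response with bias $\theta s$, so equality holds.
\end{proof}

\section{Proofs for Section~\ref{sec:ultra} (Amplification From Ultra-Mixing)}

\begin{proof}[Proof of Theorem~\ref{thm:orders}]
For finite $\alpha'$, the upper bound follows from Lemmas~\ref{lem:clip}(c) and~\ref{lem:binary}. For $\alpha'=\infty$, use $\divR_b\le\divR_\infty$ on the right side and let $b\to\infty$ on the left.

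For optimality, we check that every $(p,q)\in\cA$ defines an $(\alpha,\epsilon)$-RDP mechanism. Its ratio $B$ takes values $x,y$ with $xy\ge1$, so $B^*\le1/y\le x$. Suppose $H_\alpha(B^*)>H_\alpha(B)$. This says that $H_{1-\alpha}(B^*)<H_{1-\alpha}(B)$. Lemma~\ref{lem:cheb}(a) then gives $H_\alpha(B^*)\le H_\alpha(B)$, a contradiction.

The value of $\epsilon'$ inside the range follows from Theorem~\ref{thm:main}(2). To see that the range is sharp, let $F_a(m,s)$ be the value of $H_a$ for the Bernoulli pair $(\frac{1+s-m}2,\frac{1-s-m}2)$. The operator $\RR_\theta$ maps $(m,s)$ to $(\theta m,\theta s)$, and $p+q\le1$ means $m\ge0$. The function $F_a$ is analytic near the origin. Up to terms of degree at least five, it equals
\[
2s^2+2s^2(s+m)^2+\tfrac83(a-2)s^3(s+m)+\tfrac23(a-2)(a-3)s^4 .
\]
Hence $\partial_mF_a/\partial_sF_a=\frac13(2a-1)s^2+O(s^3)$ at $m=0$. Parametrize $\cA$ by $m$ near its endpoint. The derivative of $F_{\alpha'}(\theta m,\theta s)$ along $\cA$ at $m=0$ is
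\[
\theta\,(\partial_sF_{\alpha'})(0,\theta s)\Big(\frac{\theta^2(2\alpha'-1)-(2\alpha-1)}3\,s^2+O(s^3)\Big).
\]
Outside the range this is positive for all small $s>0$, so the endpoint is not a maximizer.
\end{proof}

For Theorem~\ref{thm:zcdp} we need some estimates on $r_\alpha$. For $\beta=\alpha-\frac12>\frac12$ and $w>0$, put
\[
N(\beta,w)=\frac{r_\alpha(\tanh(w/2))}{\alpha}=\frac{\log\cosh(\beta w)-\log\cosh(w/2)}{\beta^2-1/4}.
\]
The first inequality below is the known zCDP bound for randomized response \cite{Steinke}.

\begin{lemma}\label{lem:N}
We have $N\le w\tanh(w/2)$, $\ w\partial_wN\ge N$, and $\ w\partial_wN-2\beta\partial_\beta N\ge2N$.
\end{lemma}
\begin{proof}
Let $g(z)=\log\cosh\sqrt z$. The product formula for $\cosh$ gives $g'(z)=\sum_{j\ge0}(z+(j+\frac12)^2\pi^2)^{-1}$. So $g'$ is decreasing and convex, and $zg'(z)$ is concave. Put $z_0=w^2/4$ and $z_1=\beta^2w^2$, and let $A$ be the average of $g'$ over $[z_0,z_1]$. Then
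\[
N=w^2A\le w^2g'(z_0)=w\tanh(w/2).
\]
The second inequality holds because $N/w=(\beta^2-\frac14)^{-1}\int_{1/2}^\beta\tanh(bw)\,db$ increases with $w$. For the third, direct differentiation gives
\[
w\partial_wN-2\beta\partial_\beta N-2N=\frac{2}{\beta^2-1/4}\Big((z_0+z_1)A-z_0g'(z_0)-z_1g'(z_1)\Big).
\]
Let $\bar z=(z_0+z_1)/2$. Convexity of $g'$ and concavity of $zg'(z)$ give $(z_0+z_1)A\ge2\bar zg'(\bar z)\ge z_0g'(z_0)+z_1g'(z_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zcdp}]
Assume $\rho>0$, and note that $\rho=r_1(s)$ and $\rho'=r_1(\theta s)$. Fix $\alpha'\ge1$. If $\theta^2(2\alpha'-1)\le1$, apply Theorem~\ref{thm:main}(2) with $\alpha=1$. It bounds the output divergence by $r_{\alpha'}(\theta s)$, which is at most $\alpha'r_1(\theta s)$ by Lemma~\ref{lem:N}.

Otherwise define $\alpha>1$ by $2\alpha-1=\theta^2(2\alpha'-1)$, and define $\tilde s$ by $r_\alpha(\tilde s)=\alpha\rho$. Let
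\[
\beta(\tau)=e^{2\tau}(\alpha-\tfrac12),\qquad \tanh(w(\tau)/2)=e^{-\tau}\tilde s,\qquad n(\tau)=N(\beta(\tau),w(\tau)).
\]
Then $n(0)=\rho$, and Theorem~\ref{thm:main}(2) bounds the output divergence by $\alpha'\,n(\log\frac1\theta)$. Since $\dot w=-\sinh w$ and $\dot\beta=2\beta$, Lemma~\ref{lem:N} gives
\[
\dot n=-(w\partial_wN-2\beta\partial_\beta N)-\Big(\frac{\sinh w}w-1\Big)w\partial_wN\le-\Big(1+\frac{\sinh w}{w}\Big)n .
\]
Define $v(\tau)>0$ by $v\tanh(v/2)=n$. By Lemma~\ref{lem:N} we have $v\le w$, so $\dot n\le-(1+\frac{\sinh v}v)n$. On the other hand, differentiating the definition of $v$ gives
\[
\dot n=\frac{\dot v}{\sinh v}\Big(1+\frac{\sinh v}v\Big)n .
\]
Hence $\dot v\le-\sinh v$, which says that $\frac d{d\tau}\tanh(v/2)\le-\tanh(v/2)$. As $\tanh(v(0)/2)=s$ and $n=r_1(\tanh(v/2))$, we obtain $n(\log\frac1\theta)\le r_1(\theta s)$, as required.

The inequality $\rho'\le\theta^2\rho$ follows from the convexity of $s\mapsto\log\frac{1+s}{1-s}$ on $[0,1)$. Finally, $\RR_s$ is $\rho$-zCDP by Lemma~\ref{lem:N}, and $\RR_\theta\circ\RR_s=\RR_{\theta s}$ has KL divergence exactly $\rho'$.
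\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iter}]
Put $\theta_i=\gamma_i/(2-\gamma_i)$. By Theorem~\ref{thm:main}(1) with $\delta=0$, which is the chaining bound of \cite{NV}, the operator $K_i$ turns $(\varepsilon,0)$-DP into $(\varepsilon',0)$-DP with $\tanh(\varepsilon'/2)=\theta_i\tanh(\varepsilon/2)$. Applying this repeatedly to $K_1(x)$ and $K_1(x')$ shows that $K_1\cdots K_n$ is $\pt\theta$-mixing. Optimality follows from $\RR_{\theta_1}\cdots\RR_{\theta_n}=\RR_\theta$.
\end{proof}

\end{document}
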